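# Optimal Compressed Communication for Saddle Point Problems with Players of Unequal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many distributed saddle point problems, the model has far more variables than its adversary. Compressed methods for variational inequalities, such as MASHA, make no use of this. With $M$ devices, they reduce the upload of Extra Gradient by a factor of at most $\sqrt M$, and this gain has been conjectured to be optimal. We determine the bit complexity of smooth strongly convex–strongly concave problems in high dimension, up to logarithmic factors. For dimensions $d_x\ge d_y$ and condition number $\kappa$, the optimal number of bits sent and received by a device is
$$\tilde\Theta\big(d_x\sqrt\kappa+d_y\kappa\big).$$
Thus, when $d_x\ge d_y\sqrt\kappa$, a min-max problem needs no more communication than a minimization problem, and compression gains a factor of $\sqrt\kappa$ even with two devices. The upper bound allows arbitrary nonlinear coupling between the players. The lower bound allows arbitrary encodings and unlimited local computation.

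## 1 Introduction

### 1.1 Saddle point problems with one small player

Saddle point problems (SPPs) $\min_x\max_y g(x,y)$ are a major source of variational inequalities (VIs) in machine learning. Their players are rarely of the same size. The vector $x\in\mathbb R^{d_x}$ holds the weights of a model. The vector $y\in\mathbb R^{d_y}$ may hold Lagrange multipliers, weights of data groups, or one perturbation shared by all inputs.

A small adversary is enough to slow down optimization. With condition number $\kappa$, minimization takes about $\sqrt\kappa$ gradient steps [7], while an SPP can require about $\kappa$ steps [8].

### 1.2 Compression for variational inequalities

Beznosikov, Richtárik, Diskin, Ryabinin and Gasnikov [1] introduced the compressed methods MASHA1 and MASHA2. With $M$ devices and compression ratio $\beta$, MASHA1 multiplies the upload of Extra Gradient by $\sqrt{1/M+1/\beta}$. The authors conjecture that this factor is optimal and ask for lower bounds. Later methods gain more when the local operators are similar [2, 3]. For fixed $M$ and without similarity, all these bounds are at least of order $(d_x+d_y)\kappa$.

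### 1.3 Two kinds of lower bounds

One kind restricts the method, for example to random sparsifiers [3] or to zero-respecting algorithms with a worst-case compressor [4]. Such bounds do not exclude better encodings. The other kind covers arbitrary protocols, but the bounds of [5, 6] do not grow as a power of $\kappa$.

### 1.4 Towards methods that use the difference in dimension

Unequal dimensions have been studied in oracle models. Fomin and Gasnikov [9] reduce the factor $d_y\sqrt\kappa$ in the number of $x$-gradients to $\sqrt{d_y\kappa}$. Transmitting these gradients improves on Extra Gradient only if $d_y<\kappa$. Dorn et al. [10] give lower bounds for gradient-free methods with unequal blocks. We ask how much of the factor $\kappa$ has to be paid on the coordinates of the large player.

## 2 Summary of Contributions

> *We show that the large player's coordinates need to be transmitted only as often as in a minimization problem. We construct a method that achieves this and prove that no protocol does better in high dimension, up to logarithmic factors.*

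### 2.1 Theoretical complexity results

For $d_x\ge d_y$ and separate condition numbers $\kappa_x,\kappa_y$, the optimal traffic per device is $\tilde\Theta(\mathcal B)$, where
$$\mathcal B=d_x\sqrt{\kappa_x}+d_y\sqrt{\kappa_x\kappa_y}.\tag{1}$$
This holds for every $M\ge2$ and every ratio $d_x/d_y$ (Theorems 4.1 and 4.2). In the convex–concave case, the answer is $\tilde\Theta(d_x/\sqrt\varepsilon+d_y/\varepsilon)$ (Corollary 4.3). Table 1 in Appendix A compares the bounds.

### 2.2 How far MASHA can be improved

For SPPs, the conjectured limit $\sqrt M$ is exceeded when $\kappa\gg M$ and $d_x\gg\sqrt M d_y$. For $d_x=d_y$, and hence for general VIs, the conjecture holds up to logarithms for each fixed $M$, against arbitrary encodings. If the broadcast is also counted, balanced problems allow only a logarithmic gain over Extra Gradient, whatever $M$ is.

### 2.3 Techniques and their sources

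The method uses nested accelerated loops [7, 11], Gaussian sketches with a shared seed [12], compression error as smoothing noise [13], binary-tree aggregation [14], and negative momentum [1, 15]. Lemma C.2 follows the information-theoretic approach to adaptive data analysis [16]. The main new step is Lemma C.3, which shows that acceleration survives the large noise of very short sketches.

Random matrices give query lower bounds in [17]. Our lower bound also draws on moment estimates for polynomials [18], mean-field approximation of measures [19], and positive trigonometric kernels of contractions [20].

## 3 Problem Formulation and Assumptions

### 3.1 Problem formulation

Device $m$ knows a differentiable function $g_m$. We seek the saddle point $z^*=(x^*,y^*)$ of
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ g(x,y):=\frac1M\sum_{m=1}^M g_m(x,y).$$
This is the distributed VI of [1], with $F_m=(\nabla_xg_m,-\nabla_yg_m)$ and $F=\frac1M\sum_mF_m$. By symmetry, we assume $d_x\ge d_y\ge1$.

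In each round of a *protocol*, the devices send self-delimiting binary strings to the server, which broadcasts one such string. Local computation is unrestricted, and all parties share a random seed. The *cost* is the largest number of bits that a device sends and receives in total, over all instances and seeds.

A protocol *finds an $\varepsilon$-solution* if, on every instance, the server outputs $\hat z$ with $\|\hat z-z^*\|\le\varepsilon R$ with probability at least $2/3$. Here $0<\varepsilon<1$, and $R$ is defined below.

### 3.2 Assumptions

**Assumption 3.1 (Lipschitzness).** Every $F_m$ is $L$-Lipschitz.

**Assumption 3.2 (Curvature).** The average $g$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. We write $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$.

**Assumption 3.3 (Scale).** We have $\|z^*\|\le R$ and $\|F_m(0)\|\le\zeta$ for all $m$.

The local functions need not be similar or convex–concave. The notation $\tilde O$ hides a fixed power of $\log\Gamma$, where
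$$\Gamma=M\kappa_x\kappa_y\big(2+\zeta/(LR)\big)/\varepsilon.$$
It hides no dependence on the dimensions. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants unless stated otherwise.

## 4 NestedSketch and Its Optimality

Section 4.1 presents the method, and Section 4.2 gives the lower bound.

### 4.1 NestedSketch: Handling the Large Player

We first explain the design. Let $Y$ be the ball of radius $R$ around $0$ in $\mathbb R^{d_y}$, and put $\Phi(x)=\max_{y\in Y}g(x,y)$. An accelerated method for $\Phi$ takes about $\sqrt{\kappa_x}$ outer steps. Each needs $K\approx\sqrt{\kappa_y}$ inner steps, in which both players move. To reach (1), all $K$ moves of $x$ together must cost about as much as one vector.

Linearizing $g$ in $x$ would make sketching easy, but it destroys concavity in $y$. Sketching the moves directly creates errors as large as the accuracy required of the whole inner loop. Accelerated methods accumulate such errors [21].

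We make the sketching noise Gaussian with a prescribed variance, so that it acts as a smoothing of $g$. The sketches are arranged in a binary tree, and each point carries only $O(\log K)$ noise terms. Negative momentum at every node controls the total sketch length. The small player reacts to the noise, but has too few dimensions to exploit it.

**Parameters.** Let $K=2^{h-1}$ be the least power of two above $C_2\sqrt{\kappa_y}\log\Gamma$. Set
$$\eta=\frac1{40h},\quad \gamma=\frac\eta L,\quad \omega=\frac1{(1+\eta)(1+16\eta)},\quad q=\sqrt{\gamma\mu_x/2},$$
$$N=\lceil C_1q^{-1}\log\Gamma\rceil,\quad D=d_x+Kd_y,\quad k_0=\lceil C_0\eta^{-2}\rceil.$$
Let $A_0=0$, and for $1\le i\le K$ let
$$A_i=\gamma\Big(1+\frac1{2\sqrt{\kappa_y}}\Big)^{i-K},\qquad \alpha_i=A_i-A_{i-1}.$$

**Notation.** A *state* is a vector $\mathsf a=(\lambda,\lambda a)$ with *mass* $\lambda\ge0$ and *center* $a\in Y$. It defines the function $H_{\mathsf a}(x)=-\lambda g(x,a)$. Gaussian smoothing is $P\varphi(x)=\mathbb E\varphi(x+\sigma\xi)$, where $\xi$ is standard Gaussian.

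To *share* an average of local vectors *to precision $\iota$*, the devices upload their vectors with error at most $\iota/2$. The server then broadcasts their average with error at most $\iota/2$. All Gaussian vectors and matrices below are standard and freshly drawn from the shared seed.

**Algorithm 1: NestedSketch.** Start from $x^0=v^0=0$. For $n=0,\dots,N$:

1. Set $\rho=\rho_n=R(1-q/2)^{n/2}$, $\sigma=\rho/\sqrt D$, $\iota=\rho/K$ and $u_0=0$.
2. Set $\theta^n=(x^n+qv^n)/(1+q)$ and call $\mathrm{Run}(h,\theta^n,0)$.
3. Set $x^{n+1}=\gamma^{-1}\sum_i\alpha_ix_i$ and $y^n=\gamma^{-1}\sum_i\alpha_iu_i$.
4. Share $p=\nabla_xg(\theta^n,y^n)$ to precision $q\rho/\gamma$, obtaining $\hat p$.
5. Set $v^{n+1}=(1-q)v^n+q\theta^n-q\hat p/\mu_x$.

Output $(\theta^N,y^N)$.

**Procedure $\mathrm{Run}(j,\theta,\mathsf a)$.** The calls with $j=1$ are the *leaves*, numbered $i=1,\dots,K$ in order.

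1. If $j>1$, set $\mathsf b=\mathrm{Run}(j-1,\theta+\sigma\xi,\mathsf a)$. At leaf $i$, set $\mathsf b=\mathsf a+\alpha_i(1,u_{i-1})$.
2. Let $V=\nabla P^j(H_{\mathsf b}-H_{\mathsf a})(\theta)$. Each device computes its own term of this average. Set $\theta'=\theta+\mathrm{Sketch}(V)$.
3. If $j>1$, set $\mathsf c=\mathrm{Run}(j-1,\theta',\mathsf b)$. At leaf $i$, set $x_i=\theta'$ and share $\nabla_yg(x_i,b)$ to precision $\rho^2/(\gamma R)$, obtaining $\hat G$. Here $b$ is the center of $\mathsf b$. Then set
$$u_i=\arg\max_{u\in Y}\Big\{\alpha_i\langle\hat G,u\rangle-\tfrac{\mu_y}2\big(\alpha_i\|u-b\|^2+A_{i-1}\|u-u_{i-1}\|^2\big)\Big\}$$
and $\mathsf c=\mathsf a+\alpha_i(1,u_i)$.
4. Return $\mathsf a+\omega(\mathsf c-\mathsf a)$.

**Procedure $\mathrm{Sketch}(V)$.**

1. Draw $S_0\in\mathbb R^{d_x\times k_0}$. Share $S_0^\top V/\sqrt{k_0}$ to precision $\iota$, and let $r$ be the norm of the result.
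2. Set $k=\lceil k_0+d_x/K+4r^2/\sigma^2\rceil$ and draw $S\in\mathbb R^{d_x\times k}$.
3. Share $S^\top V/k$ to precision $\iota/\sqrt{d_x+k}$. Project the result onto the ball of radius $\sigma/2$, obtaining $\hat s$.
4. Draw $\xi_0\in\mathbb R^{d_x}$ and return $S\hat s+\sqrt{\sigma^2-\|\hat s\|^2}\,\xi_0$.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, NestedSketch, stopped at a fixed bit budget, finds an $\varepsilon$-solution in $\tilde O(\sqrt{\kappa_x\kappa_y})$ rounds at cost $\tilde O(\mathcal B)$.*

The proof is in Appendix C. The number of rounds matches that of uncompressed accelerated methods [11], up to logarithms.

### 4.2 Lower Bound: Handling Arbitrary Protocols

We give two groups of devices independent random unitary matrices, and let $W$ be their product. Conditionally on a transcript, the expected powers of $W$ agree approximately with those of a contraction $X$. The expected squared Frobenius norm of $X$ is controlled by the number of bits per coordinate. Since $\mathbb E\operatorname{tr}W^k=0$, such a contraction cannot reproduce the slow mode of $W$ that determines the solution.

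**Theorem 4.2.** *There are absolute constants $c,\kappa_0>0$ such that the following holds. Let $M\ge2$, $\kappa_x,\kappa_y\ge\kappa_0$, $\zeta\ge LR$, $d_x\ge d_0(M,\kappa_x,\kappa_y)$ and $1\le d_y\le d_x$. For every protocol that finds a $1/20$-solution:*

- *its cost is at least $c\mathcal B$;*
- *its worst-case total upload is at least $c\mathcal B/2$, even if the broadcast is free.*

*Both statements hold for problems in which every $g_m$ is a strongly convex–strongly concave quadratic.*

The proof is in Appendix D. For the monotone case, we use the gap function of [1], in the form $\operatorname{Gap}(z)=\sup_{\|u\|\le2R}\langle F(u),z-u\rangle$.

**Corollary 4.3.** *Let $g$ be convex–concave, and let Assumptions 3.1 and 3.3 hold with $\zeta\ge LR$. For $M\ge2$, small $\varepsilon$ and $d_x\ge d_0(M,\varepsilon)$, the optimal cost of reaching $\operatorname{Gap}(\hat z)\le\varepsilon LR^2$ with probability $2/3$ is $\tilde\Theta(d_x/\sqrt\varepsilon+d_y/\varepsilon)$.*

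*Proof.* Add $\frac\mu2(\|x\|^2-\|y\|^2)$ with $\mu=\varepsilon L/2$. The new solution satisfies $F(z_\mu)=-\mu z_\mu$. Monotonicity gives $\|z_\mu\|\le R$ and $\operatorname{Gap}(z_\mu)\le\mu R^2$. The gap is $3LR$-Lipschitz, so Theorem 4.1 gives the upper bound.

Conversely, take $\mu_x=\mu_y=1600\varepsilon L$. If $\|\hat z-z^*\|>R/20$, choose $u\in[z^*,\hat z]$ at distance $R/40$ from $z^*$. Strong monotonicity gives $\langle F(u),\hat z-u\rangle>\varepsilon LR^2$, so Theorem 4.2 applies. ∎

## 5 Conclusion

In high dimension, the bit complexity of distributed smooth SPPs is (1), up to logarithmic factors. The extra iterations caused by the adversary are paid only on the adversary's own coordinates.

Several questions remain. Our proof does not give a polynomial bound on $d_0$, and the logarithmic factors are not optimized. If only uploads are counted, the best dependence on a growing $M$ is not determined here. We also do not treat the Minty case.

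# APPENDIX

## A Table of Results

**Table 1.** Bits per device for $d_x\ge d_y$ and $\kappa_x=\kappa_y=\kappa$, without logarithmic factors.

| Method | Upload | Upload and broadcast |
|---|---|---|
| Extra Gradient | $d_x\kappa$ | $d_x\kappa$ |
| MASHA1 with tuned Rand$k$ [1] | $d_x(1+\kappa/\sqrt M)$ | $d_x\kappa$ |
| Sending the gradients of [9], for $d_y\le\kappa$ | $d_x\sqrt{d_y\kappa}$ | $d_x\sqrt{d_y\kappa}$ |
| NestedSketch (Theorem 4.1) | $d_x\sqrt\kappa+d_y\kappa$ | $d_x\sqrt\kappa+d_y\kappa$ |
| Lower bound (Theorem 4.2) | $(d_x\sqrt\kappa+d_y\kappa)/M$ | $d_x\sqrt\kappa+d_y\kappa$ |

## B Basic Facts

**Encoding.** A vector $w\in\mathbb R^k$ can be sent with error at most $\iota$ in $O(k\log(2+\|w\|/\iota))$ bits. Round it to $(\iota/\sqrt k)\mathbb Z^k$, use a self-delimiting code for the coordinates, and apply concavity of the logarithm.

**Gaussian measure.** For a standard Gaussian $\xi$ and a $1$-Lipschitz function $f$, we have $\operatorname{Var}f(\xi)\le1$. A $d\times k$ Gaussian matrix satisfies $\mathbb E\|S\|_{op}^2\le C(d+k)$. By Talagrand's inequality [22], a law with density at most $1/\pi$ relative to the standard Gaussian can be coupled to it with mean squared distance at most $2\log(1/\pi)$.

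**Haar measure.** The group $\mathrm U(n)$ with the Frobenius metric satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ [23]. Consequently [24], for Lipschitz $f$ and $p\ge2$,
$$\operatorname{Var}f\le\frac Cn\mathbb E\|\nabla f\|^2,\qquad \|f\|_{L^p}\le\|f\|_{L^2}+C\sqrt{p/n}\,\|\nabla f\|_{L^p}.\tag{2}$$
If $\Pr(\mathcal A)\ge e^{-p}$ and $1\le l\le p$, Hölder's inequality gives
$$\mathbb E[|f|^l\mid\mathcal A]^{1/l}\le e\|f\|_{L^p}.\tag{3}$$

**Envelopes.** Let $Q_s\varphi(x)=\sup_v\{\varphi(x+v)-\|v\|^2/(2s)\}$. This is monotone in $s$ and $\varphi$, and $Q_s(\omega\varphi)=\omega Q_{\omega s}\varphi$. If $0<s<s+\delta\le2$ and $\chi$ is $\iota$-Lipschitz, then
$$Q_sP\varphi\le PQ_s\varphi,\tag{4}$$
$$Q_s\varphi(x)\le Q_{s+\delta}\varphi(x')+\|x-x'\|^2/(2\delta),\tag{5}$$
$$Q_s(\varphi+\chi)(x)\le Q_{s+\delta}\varphi(x)+\chi(x)+2\iota^2/\delta.\tag{6}$$
Inequality (4) exchanges a supremum and an expectation. Inequality (5) uses $\|a+b\|^2/(s+\delta)\le\|a\|^2/s+\|b\|^2/\delta$. Inequality (6) uses $\iota\|v\|\le\frac{\delta\|v\|^2}{2s(s+\delta)}+2\iota^2/\delta$.

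## C Proof of the Convergence of NestedSketch

Put $t=1+16\eta$ and $\Lambda=\log(3KR/\rho_N)$. We have
$$\omega^h\ge\tfrac12,\qquad \sigma^2d_x\le\rho^2,\qquad \sigma^2d_y\le\rho^2/K.$$
Given $C_1$, choose $C_2$ so that $LA_1R^2\le\rho_N^2$. All expectations below are finite, because gradients grow at most linearly.

### C.1 The sketching noise is Gaussian

**Lemma C.1.** *Write $V=\|V\|e$ with $\|e\|=1$. For large enough $C_0$,*
$$\mathrm{Sketch}(V)=V+\sigma\xi+w_1e+w_2,$$
*where $\xi$ is standard Gaussian and*
$$\mathbb Ew_1^2\le\tfrac{\eta^2}2\|V\|^2+C\rho^2/K,\qquad \mathbb E\|w_2\|^2\le C\iota^2.$$
*Moreover, $\mathbb Ek\le C(k_0+D/K+\|V\|^2/\sigma^2)$.*

*Proof.* The moments of the chi-squared distribution give
$$\mathbb E(r-\|V\|)^2\le C(\|V\|^2/k_0+\iota^2).$$
This proves the bound on $k$.

Let $s$ be the projection of the exact vector $S^\top V/k$ onto the ball of radius $\sigma/2$. Put $Z=Ss+\sqrt{\sigma^2-\|s\|^2}\,\xi_0$ and $w_2=\mathrm{Sketch}(V)-Z$. The square root is $1$-Lipschitz in $s$ on this ball. Hence $\|w_2\|\le(\|S\|_{op}+\|\xi_0\|)\iota/\sqrt{d_x+k}$, which gives the bound on $w_2$.

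Condition on $k$ and $S^\top e$, which determine $s$. The component $Z_\perp$ orthogonal to $e$ is then centered Gaussian with covariance $\sigma^2(I-ee^\top)$, independently of $\langle\xi_0,e\rangle$. So $\xi=Z_\perp/\sigma+\langle\xi_0,e\rangle e$ is standard Gaussian. With $\Xi=\|S^\top e\|/\sqrt k$,
$$\langle Ss,e\rangle=\min\{\|V\|\Xi^2,\ \sigma\sqrt k\,\Xi/2\}.$$
Since $\sigma\sqrt k/2\ge r$,
$$|w_1|\le\|V\|\,|\Xi^2-1|+\Xi\,\big|r-\|V\|\big|+\sigma|\langle\xi_0,e\rangle|.$$
Its second moment is at most $C(\|V\|^2/k_0+\iota^2+\sigma^2)$. ∎

### C.2 The small player cannot exploit the noise

**Lemma C.2.** *Let $\varphi_b$, $b\in Y$, have $\eta$-Lipschitz gradients, and let $\varphi_b-\varphi_{b'}$ be $\|b-b'\|$-Lipschitz. Fix $x$, and let $\theta'=x+\sigma\xi+w$ with $\xi$ standard Gaussian. For any random $w$ and $b\in Y$, possibly dependent on $\xi$,*
$$\mathbb EQ_{1+4\eta}P\varphi_b(x)\le\mathbb EQ_t\varphi_b(\theta')+\frac{\mathbb E\|w\|^2}{2\eta}+\frac{C\Lambda\rho^2}{\eta K}.$$

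*Proof.* Take an $\iota$-net of $Y$ with at most $e^{d_y\Lambda}$ points, and let $b'$ be the net point nearest to $b$. Apply Talagrand's inequality conditionally on each value of $b'$. This yields a standard Gaussian $\xi'$, independent of $b'$, with $\mathbb E\|\xi-\xi'\|^2\le2d_y\Lambda$.

Put $\chi=\varphi_b-\varphi_{b'}$. Inequalities (6), (4), (5) and (6) give, in this order,
$$\begin{aligned}
Q_{1+4\eta}P\varphi_b(x)&\le Q_{1+8\eta}P\varphi_{b'}(x)+P\chi(x)+\iota^2/\eta,\\
\mathbb EQ_{1+8\eta}P\varphi_{b'}(x)&\le\mathbb EQ_{1+8\eta}\varphi_{b'}(x+\sigma\xi'),\\
Q_{1+8\eta}\varphi_{b'}(x+\sigma\xi')&\le Q_{1+12\eta}\varphi_{b'}(\theta')+\big(\sigma^2\|\xi-\xi'\|^2+\|w\|^2\big)/(4\eta),\\
Q_{1+12\eta}\varphi_{b'}(\theta')&\le Q_t\varphi_b(\theta')-\chi(\theta')+\iota^2/\eta.
\end{aligned}$$
Finally, $\mathbb E[P\chi(x)-\chi(\theta')]\le2\iota\rho+\iota^2+\mathbb E\|w\|^2$. Take expectations and add. ∎

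### C.3 One pass through the tree

Let $\mathcal V_n$ be the sum of $\|V\|^2$ over the $2K-1$ calls in outer iteration $n$.

**Lemma C.3.** *Conditionally on the history before iteration $n$,*
$$\mathbb E\Big[\Phi(x^{n+1})-g(\theta^n,y^n)+\frac\gamma4\|p\|^2+\frac\eta{2\gamma}\mathcal V_n\Big]\le\frac{Ch\Lambda\rho^2}\gamma.$$

*Proof.* By induction, a level-$j$ call adds $\omega^j\sum_i\alpha_i(1,u_i)$ to its input state, where $i$ ranges over its leaves. Thus all masses are deterministic and at most $\gamma$. At leaf $i$, the common mass $\lambda_i$ of $\mathsf b$ and $\mathsf c$ is at least $A_{i-1}/2$.

Each $H_{\mathsf a}$ is concave in $x$ with an $\eta$-Lipschitz gradient. A difference of two such functions also has an $\eta$-Lipschitz gradient. If two states have equal mass and centers $b,b'$, the difference is $\|b-b'\|$-Lipschitz. Smoothing preserves these properties. Moreover, $H_{\mathsf a}(x)$ is convex in $\mathsf a$, being the perspective of $-g(x,\cdot)$.

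For a call with output $\mathsf o$, define
$$\Psi=Q_tP^j(H_{\mathsf o}-H_{\mathsf a})(\theta),\qquad \varphi=H_{\mathsf b}-H_{\mathsf a},\qquad \psi=H_{\mathsf c}-H_{\mathsf b}.$$
Convexity gives $H_{\mathsf o}-H_{\mathsf a}\le\omega(\varphi+\psi)$. Smoothness gives
$$P^j\varphi(\theta+v)-\tfrac{1+\eta}2\|v\|^2\le P^j\varphi(\theta)+\tfrac12\|V\|^2-\tfrac12\|v-V\|^2.$$
Since $\omega t=1/(1+\eta)$, we obtain
$$\Psi/\omega\le P^j\varphi(\theta)+\tfrac12\|V\|^2+Q_1P^j\psi(\theta+V).\tag{7}$$
We will also use
$$P^j\varphi(\theta+V)\ge P^j\varphi(\theta)+(1-\eta/2)\|V\|^2.\tag{8}$$

Write $\Delta=\Lambda\rho^2/(\eta K)$. Apply Lemmas C.1 and C.2 conditionally on the history before the sketch. The family is $P^{j-1}\psi$, indexed by the center of $\mathsf c$. This gives
$$\mathbb EQ_1P^j\psi(\theta+V)\le\mathbb E\big[Q_tP^{j-1}\psi(\theta')+\tfrac\eta2\|V\|^2\big]+C\Delta.\tag{9}$$

*Internal calls.* Let $\Psi_1,\Psi_2$ be the values of the two children. The envelope on the right of (9) is $\Psi_2$. Taking $v=V$ in the definition of $Q$ and using (8), we get
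$$P^j\varphi(\theta)+\tfrac12\|V\|^2\le Q_{1+4\eta}P^j\varphi(\theta)-\eta\|V\|^2.$$
Lemma C.2 with $w=0$ bounds the expectation of this envelope by $\mathbb E\Psi_1+C\Delta$. Therefore
$$\mathbb E\Psi/\omega\le\mathbb E\big[\Psi_1+\Psi_2-\tfrac\eta2\|V\|^2\big]+C\Delta.\tag{10}$$

*Leaves.* Condition on the history before the sketch. Write $x_i=z+w$, where $z=\theta+V+\sigma\xi$ and $w=w_1e+w_2$. The mean of $\nabla\varphi(z)$ is $\nabla P\varphi(\theta+V)$, which has norm at most $2\|V\|$. The Gaussian variance bound gives
$$\mathbb E\langle\nabla\varphi(z),e\rangle^2\le4\|V\|^2+\sigma^2,\qquad \mathbb E\|\nabla\varphi(z)\|^2\le4\|V\|^2+\rho^2.$$
Apply Cauchy–Schwarz, using the first estimate for $w_1$ and the second for $w_2$. By Lemma C.1,
$$\mathbb E[\varphi(z)-\varphi(x_i)]\le\mathbb E\big[|\langle\nabla\varphi(z),w\rangle|+\tfrac\eta2\|w\|^2\big]\le\tfrac18\|V\|^2+C\rho^2/K.$$
Since $\mathbb E\varphi(z)=P\varphi(\theta+V)$, inequalities (7)–(9) yield
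$$\mathbb E\Psi/\omega\le\mathbb E\big[\mathcal R_i-\tfrac\eta2\|V\|^2\big]+C\Delta,\qquad \mathcal R_i:=\varphi(x_i)+Q_t\psi(x_i).\tag{11}$$

*Summing the leaves.* Let $\ell_i$ be the affine tangent of $-g(x_i,\cdot)$ at $b$. The centers of $\mathsf c$ and $\mathsf b$ differ by $\alpha_i(u_i-u_{i-1})/\lambda_i$. Convexity and smoothness in $y$ give
$$\varphi(x_i)+\psi(x_i)\le\alpha_i\ell_i(u_i)+\frac{L\alpha_i^2}{2\lambda_i}\|u_i-u_{i-1}\|^2.$$
The function $\psi$ is $L\alpha_i\|u_i-u_{i-1}\|$-Lipschitz. Since $t\le2$ and $L\lambda_i\le1/2$,
$$\mathcal R_i\le\alpha_i\ell_i(u_i)+\frac{L\alpha_i^2}{\lambda_i}\|u_i-u_{i-1}\|^2.$$
For $i=1$, the last term is at most $LA_1R^2\le\rho^2$. For $i\ge2$, its coefficient is at most $\mu_yA_{i-1}/2$. The optimality of $u_i$ and strong concavity of $g$ give, for every $y\in Y$,
$$\begin{aligned}\alpha_i\ell_i(u_i)+\tfrac{\mu_yA_{i-1}}2\|u_i-u_{i-1}\|^2\le{}&-\alpha_ig(x_i,y)+2\alpha_i\rho^2/\gamma\\&+\tfrac{\mu_yA_{i-1}}2\|y-u_{i-1}\|^2-\tfrac{\mu_yA_i}2\|y-u_i\|^2.\end{aligned}$$
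Sum over $i$, use convexity in $x$, and optimize over $y$. On every sample path,
$$\sum_i\mathcal R_i\le-\gamma\Phi(x^{n+1})+3\rho^2.$$

*The root.* Unrolling (10) and (11) gives
$$\omega^{-h}\mathbb E\Psi_{\rm root}\le\mathbb E\big[-\gamma\Phi(x^{n+1})-\tfrac\eta2\mathcal V_n\big]+Ch\Lambda\rho^2.$$
At the root, $H_{\mathsf a}=0$ and $H_{\mathsf o}=-\omega^h\gamma g(\cdot,y^n)$. Also $P^hH_{\mathsf o}\ge H_{\mathsf o}-\eta h\rho^2/2$. Taking $v=\nabla H_{\mathsf o}(\theta^n)$ in the envelope and using $1/t+\eta\le1$, we get
$$\omega^{-h}\Psi_{\rm root}\ge-\gamma g(\theta^n,y^n)+\tfrac{\gamma^2}4\|p\|^2-\rho^2.$$
Combine the last two inequalities. ∎

### C.4 Proof of Theorem 4.1

*Convergence.* Write $\mu=\mu_x$ and $\theta=\theta^n$. The point $x^*$ minimizes $\Phi$. Put
$$E_n=\Phi(x^n)-\Phi(x^*)+\tfrac\mu2\|v^n-x^*\|^2.$$
Smoothness at $z^*$ gives $E_0\le3LR^2$. For all $x$,
$$\Phi(x)\ge g(\theta,y^n)+\langle p,x-\theta\rangle+\tfrac\mu2\|x-\theta\|^2.\tag{12}$$
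Let $v^+$ be the update in step 5 with the exact $p$. Expanding the square,
$$\begin{aligned}\tfrac\mu2\|v^+-x^*\|^2\le{}&\tfrac{\mu(1-q)}2\|v^n-x^*\|^2+\tfrac{\mu q}2\|\theta-x^*\|^2\\&-q\langle p,(1-q)v^n+q\theta-x^*\rangle+\tfrac\gamma4\|p\|^2.\end{aligned}$$
Add (12) at $x^n$ and $x^*$ with weights $1-q$ and $q$. The terms linear in $p$ cancel, leaving
$$g(\theta,y^n)-\tfrac\gamma4\|p\|^2-\Phi(x^*)+\tfrac\mu2\|v^+-x^*\|^2\le(1-q)E_n.$$
By Young's inequality, rounding $p$ multiplies the distance term by at most $1+q/2$ and adds at most $\rho_n^2/\gamma$. Lemma C.3 therefore gives
$$\mathbb E\Big[E_{n+1}+\frac\eta{2\gamma}\mathcal V_n\Big]\le(1-q/2)\mathbb EE_n+\frac{Ch\Lambda\rho_n^2}\gamma.$$
Divide by $\rho_{n+1}^2$ and sum to obtain
$$\mathbb EE_n\le CNh\Lambda\rho_n^2/\gamma,\qquad \sum_n\mathbb E\mathcal V_n/\rho_n^2\le CNh^2\Lambda.\tag{13}$$

Strong convexity gives $\|\theta^n-x^*\|^2\le2E_n/\mu$. For the other player,
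$$\tfrac{\mu_y}2\|y^n-y^*\|^2\le\Phi(x^*)-g(x^*,y^n)\le\Phi(x^{n+1})-g(\theta,y^n)+\tfrac\gamma4\|p\|^2+\tfrac1\gamma\|\theta-x^*\|^2.$$
Since $\rho_N^2\le R^2\Gamma^{-C_1/2}$, Lemma C.3 and (13) show that the output has mean squared error at most $\varepsilon^2R^2/10$ for large enough $C_1$.

*Communication.* There are $O(NK)=\tilde O(\sqrt{\kappa_x\kappa_y})$ rounds. By Lemma C.1 and (13), the expected total dimension of the shared vectors is at most
$$C\sum_n\big(D+Kk_0+D\,\mathbb E\mathcal V_n/\rho_n^2\big)=\tilde O(ND)=\tilde O(\mathcal B).$$

Every $x$-point in the tree is $\theta^n$ plus at most $h$ increments. By Lemma C.1 and (13), its expected norm is at most $\Gamma^{O(1)}R$. Assumptions 3.1 and 3.3 then bound the expected norm-to-precision ratio of each transmitted vector by $\Gamma^{O(1)}$. For the sketches, this uses $(d_x+k)/k\le K+1$.

By Markov's inequality and a union bound, all these ratios are at most $\Gamma^{O(1)}$ with probability $9/10$. On that event, each coordinate costs $O(\log\Gamma)$ bits on average. With probability $9/10$, the total dimension is at most ten times its expectation. Stopping at the resulting budget leaves success probability at least $7/10$. ∎

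## D Proof of the Lower Bound

Let $U_1,U_2$ be independent Haar matrices in $\mathrm U(n)$, and let $W=U_2U_1$. Equip $\mathcal H=\mathbb C^{n\times n}$ and its tensor powers with the Frobenius norm $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_1$.

In Sections D.1 and D.2, the numbers $a\ge2$ and $k_*$ are fixed while $n\to\infty$. Constants in $O(\cdot)$ and rates in $o(1)$ depend only on these two numbers.

### D.1 Polynomials of a Haar matrix

**Lemma D.1.** *Let $1\le j\le k_*$, and let $Z$ be a linear map from $\mathcal H^{\otimes j}$ to a finite-dimensional Hilbert space, invariant under permutations of the factors. Put $\|Z\|_\flat=\sup_{\|G\|=1}\|Z(G\otimes\cdot)\|$. For Haar $U$,*
$$\|Z(U^{\otimes j})\|_{L^{an}}=O\big(\|Z\|_\flat+n^{-1/2}\|Z\|\big).$$

*Proof.* Let $Z_i(U)=Z(U^{\otimes i}\otimes\cdot)$. For $i\ge1$ it has mean zero, by phase invariance. The Frobenius norm of its derivative is $O(\|Z_{i-1}(U)\|)$. The variance bound in (2), applied coordinatewise, gives $\|Z_i\|_{L^2}=O(n^{-1/2}\|Z\|)$ by induction.

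The moment bound in (2) now gives
$$\|Z_i\|_{L^{an}}=O\big(n^{-1/2}\|Z\|+\|Z_{i-1}\|_{L^{an}}\big).$$
For $i=1$, the last term can be replaced by $\|Z\|_\flat$, the Lipschitz constant of $Z_1$. Iterate. ∎

### D.2 Powers of $W$ on a rectangle

**Lemma D.2.** *Condition on $U_1\in\mathcal A_1$ and $U_2\in\mathcal A_2$, where both sets have measure at least $e^{-an}$. There is an orthogonal projection $E$ of rank $O(n^{3/10})$, depending only on the sets, such that $X=EU_2EU_1E$ satisfies*
$$\|\mathbb E(W^k-X^k)\|_{op}=o(1)\quad(1\le k\le k_*),$$
$$\mathbb E\operatorname{tr}(W^k-X^k)=o(1)\quad(2\le k\le k_*).$$

*Proof.* All expectations in this proof are conditional. By (3), Lemma D.1 bounds every fixed conditional moment.

*Step 1: the moment tensors are close to a small subspace.* For $U=U_1$ or $U_2$, put $T_k=\mathbb EU^{\otimes k}$. Then $\|T_k\|^2=\mathbb E\langle T_k,U^{\otimes k}\rangle=O(\|T_k\|)$, so $\|T_k\|=O(1)$.

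View each $T_k$ as a matrix whose row index is its first $\mathcal H$-factor. Let $\mathcal S\subset\mathcal H$ be spanned by the left singular vectors, over all $k\le k_*$, with singular values above $\delta=n^{-1/20}$. Then $\dim\mathcal S=O(\delta^{-2})$. Let $\pi$ project onto $\mathcal S$. By Lemma D.1, $\|\pi U\|$ has bounded moments.

For $1\le j\le k$, consider
$$Z=\big((I-\pi)^{\otimes j}\otimes\pi^{\otimes(k-j)}\big)T_k.$$
Contraction against its first $j$ factors is a symmetric map with $\|Z\|_\flat\le\delta$. Lemma D.1 and Cauchy–Schwarz give
$$\|Z\|^2=\mathbb E\big\langle Z,U^{\otimes j}\otimes(\pi U)^{\otimes(k-j)}\big\rangle=O(\delta).$$
Since $T_k$ is symmetric, it follows that $\|T_k-\pi^{\otimes k}T_k\|=o(1)$.

*Step 2: the projection.* Take orthonormal bases of the two spaces $\mathcal S$. Let $E$ project onto the span of all left and right singular vectors of these matrices with singular values above $\delta^2$. Its rank is $O(\delta^{-6})$. Each basis matrix $G$ has $\|G-EGE\|_{op}\le2\delta^2$. Hence
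$$\|G-EGE\|_{op}=O(\delta)\|G\|\qquad(G\in\mathcal S).\tag{14}$$

Define $\tilde U=EUE+(\pi U-E(\pi U)E)$. The linear map $U\mapsto\tilde U$ has norm at most $2$ and fixes $\mathcal S$ pointwise. Step 1 therefore gives $\|\mathbb E\tilde U^{\otimes k}-T_k\|=o(1)$.

*Step 3: products.* By independence, $\mathbb EW^k$ is the product of an $n\times n^{2k-1}$ rearrangement of $\mathbb EU_2^{\otimes k}$ and an $n^{2k-1}\times n$ rearrangement of $\mathbb EU_1^{\otimes k}$. Since $\|GG'\|_1\le\|G\|\|G'\|$,
$$\|\mathbb EW^k-\mathbb E(\tilde U_2\tilde U_1)^k\|_1=o(1).$$

Expand the last product. One term is $X^k$. Every other term contains a factor whose operator norm is bounded by (14). The Frobenius norms of all factors have bounded moments; for $EUE$ this follows from Lemma D.1. Thus each other term has expected operator norm $o(1)$. If $k\ge2$, at least two further factors remain, so its expected nuclear norm is also $o(1)$. ∎

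### D.3 What a transcript reveals

For a contraction $X$ and $0<s<1$, define the Poisson kernel
$$\mathcal P_s(X)=I+\sum_{k\ge1}s^k(X^k+X^{*k})=(I-sX)^{-1}(I-s^2XX^*)(I-sX^*)^{-1}\succeq0.$$

**Lemma D.3.** *Every contraction $X$ satisfies*
$$\|\mathcal P_s(X)\|_{op}\le3+52\|X\|^2+2\operatorname{Re}\sum_{k\ge2}s^k\operatorname{tr}X^k.$$

*Proof.* Put $Z(X)=\mathcal P_s(X)-I-s(X+X^*)\succeq-3I$. Split the singular value decomposition as $X=X_0+X_1$, where $\|X_0\|_{op}\le1/2$ and $\operatorname{rank}X_1\le4\|X\|^2$.

The resolvent identity gives $\operatorname{rank}(Z(X)-Z(X_0))\le16\|X\|^2$. Summing the series gives $\|Z(X_0)\|_1\le4\|X\|^2$. By eigenvalue interlacing, the negative eigenvalues of $Z(X)$ have total absolute value at most $(3\cdot16+4)\|X\|^2$. Its largest eigenvalue is therefore at most $\operatorname{tr}Z(X)+52\|X\|^2$. Finally, $\mathcal P_s(X)\preceq Z(X)+3I$. ∎

**Lemma D.4.** *Fix $s\in(0,1)$ and $a\ge2$. Alice knows $U_1$ and Bob knows $U_2$. They run a deterministic protocol with at most $(a-1)n$ bits, of which Alice sends at most $B_A$. Every unit vector $u$ determined by the transcript satisfies*
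$$\mathbb E\langle u,\mathcal P_s(W)u\rangle\le C(1+B_A/n)+o(1).$$
*Here $C$ is absolute, and the $o(1)$ term depends only on $a,s,n$.*

*Proof.* Choose $k_*$ with $\sum_{k>k_*}s^k\le1$. Each transcript corresponds to a rectangle $\mathcal A_1\times\mathcal A_2$. Rectangles with a side of measure below $e^{-an}$ have total probability at most $e^{-n}$. Set $E=X=0$ on these, and use Lemma D.2 on the others.

Given $U_2$, a possible transcript has probability $\Pr(\mathcal A_1)$ and is determined by Alice's bits. Hence $\mathbb E\log(1/\Pr(\mathcal A_1))\le B_A$.

For fixed $E$, the function $U\mapsto\|EUE\|$ is $1$-Lipschitz, with Haar second moment $(\operatorname{rank}E)^2/n=o(1)$. Apply (2) and (3) with $p=2+\log(1/\Pr(\mathcal A_1))$ and average over transcripts:
$$\mathbb E\|X\|^2\le\mathbb E\|EU_1E\|^2\le CB_A/n+o(1).$$

Unconditionally, $\mathbb E\operatorname{tr}W^k=0$ and $|\operatorname{tr}W^k|\le n$. Thus Lemma D.2 gives $\mathbb E\operatorname{tr}X^k=o(1)$ for $2\le k\le k_*$. For larger $k$, use $|\operatorname{tr}X^k|\le\|X\|^2$. Lemma D.3 yields
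$$\mathbb E\|\mathcal P_s(X)\|_{op}\le3+54\,\mathbb E\|X\|^2+o(1).$$
Since $u$ is constant on each rectangle, Lemma D.2 also gives $\mathbb E\langle u,(\mathcal P_s(W)-\mathcal P_s(X))u\rangle\le4+o(1)$. ∎

### D.4 Proof of Theorem 4.2

*The instances.* Identify $\mathbb C^{2n}$ with $\mathbb R^{4n}$, and define the unitary map $J(x_1,x_2)=(U_2x_2,U_1x_1)$. Put $\ell=L/12$. We use two choices:

| | $n$ | $G(x,y)$ | $\nu$ |
|---|---|---|---|
| I | $\lfloor d_x/4\rfloor$ | $\frac\ell2\lVert(J-I)x\rVert^2$ | $\mu_x/\ell$ |
| II | $\lfloor d_y/4\rfloor$ | $\ell\operatorname{Re}\langle y,(J-I)x\rangle$ | $\mu_x\mu_y/\ell^2$ |

In case II, both players use $4n$ coordinates, so we may exchange their roles and assume $\mu_x\le\mu_y$. Define $r\in(0,1)$ by $r+1/r=2+\nu$, and put $T=1/(1-r)\ge\nu^{-1/2}$. For a fixed unit vector $b\in\mathbb C^n$, let
$$g=G+\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_y}2\|y\|^2-\mu_x\tfrac{1+r}{1-r}\operatorname{Re}\langle b,x_1\rangle.$$
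Unused coordinates appear only in the two regularizers.

Write $G=G_1+G_2$, where $G_i$ comes from the block of $(J-I)x$ containing $U_i$. Split the devices into two groups of sizes $M_i\ge M/3$. A device in group $i$ receives $g$ with $G$ replaced by $(M/M_i)G_i$. Its function is strongly convex–strongly concave, and its operator has Lipschitz constant at most $6\ell+\max(\mu_x,\mu_y)\le L$.

*The solution.* Eliminating $y$ gives
$$(2+\nu-J-J^*)x^*=(r^{-1}-r)(b,0).$$
Thus $x^*=\mathcal P_r(J)(b,0)$, and $x_1^*=\mathcal Pb$ with $\mathcal P=\mathcal P_{r^2}(W)$. Also $y^*=0$ in case I, and $y^*=\ell(J-I)x^*/\mu_y$ in case II. In both cases,
$$\|z^*\|^2\le\|x^*\|^2+\nu^{-1}\|(J-I)x^*\|^2=\tfrac{1+r}{1-r}\langle b,\mathcal Pb\rangle.$$

Since $W$ is Haar,
$$\mathbb E\langle b,\mathcal Pb\rangle=1,\qquad \mathbb E\|\mathcal Pb\|^2=\sum_{k\in\mathbb Z}r^{4|k|}\ge T/4.$$
Both quantities are Lipschitz in $W$, with constants depending only on $r$. By (2), with probability $1-o(1)$,
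$$\|z^*\|\le2\sqrt T,\qquad \|x_1^*\|\ge\sqrt T/3.\tag{15}$$
By rescaling, we may take $R=2\sqrt T$. On this event $\|F_m(0)\|=\|F(0)\|\le LR$, so all assumptions hold.

*The reduction.* Suppose a protocol of cost $B\le Tn$ finds a $1/20$-solution. For large $n$, we can fix its seed so that it succeeds and (15) holds with probability at least $1/2$.

Alice simulates the server and group 1, and Bob simulates group 2. Alice sends only the broadcasts. At the end, she spends $Cn$ further bits to send a unit vector $u$ within $1/5$ of the direction of $\hat x_1$. Thus $B_A\le B+Cn$, and the transcript has at most $(MT+C)n$ bits.

On the success event, $\|\hat x_1-x_1^*\|\le0.3\|x_1^*\|$. This implies $|\langle u,x_1^*\rangle|\ge\frac34\|x_1^*\|\ge\sqrt T/4$. Cauchy–Schwarz for the positive form $\mathcal P$, followed by Lemma D.4, gives
$$\frac T{64}\le\big(\mathbb E|\langle u,\mathcal Pb\rangle|\big)^2\le\mathbb E\langle u,\mathcal Pu\rangle\,\mathbb E\langle b,\mathcal Pb\rangle\le C(1+B/n)+o(1).$$
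For large enough $\kappa_0$ and $n$, we conclude that $B\ge cnT$.

Case I gives $B\ge cd_x\sqrt{\kappa_x}$, which proves the first claim if $d_y\sqrt{\kappa_y}\le d_x$. Otherwise $d_y>d_x/\sqrt{\kappa_y}$ is also large, and case II gives $B\ge cd_y\sqrt{\kappa_x\kappa_y}$.

Finally, suppose a protocol uploads at most $B$ bits in total. The server can relay all uploads, after which every device can compute the original broadcasts itself. The resulting protocol has cost at most $2B$, which proves the second claim. ∎
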